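# On the Price of Thresholds in Nearly Infallible Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

A nearly infallible classifier answers with a node of a hierarchy over $n$ classes and maximizes information gain at error rate $\epsilon$. The optimal rule compares real-valued posteriors across nodes. We show how far it can be simplified to yes/no tests, assuming exact posteriors and allowing random mixtures of rules. With $k$ thresholds per node, a fraction $1-1/(4k)$ of the optimal gain can be kept on every directed acyclic hierarchy, up to an additive $\epsilon\log_2 n/(4k)$. No larger fraction is possible, however the tests are combined. For thresholds of at least $1/2$ and $\epsilon\to0$, we determine the worst-case loss on every tree up to a universal constant factor. On the complete binary tree, with one such threshold per node, it is $\Theta(\sqrt{\log n})$ bits.

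## 1. Introduction

In this paper we ask how much of nearly infallible classification can be done with hard decisions. The task was posed in [1], and its solution was published as DARTS [2]. A classifier that is unsure of "terrier" may answer "dog" or "animal". It earns a reward $r_v$ for a correct answer $v$, and may err with probability at most $\epsilon$. The optimal classifier computes the posterior $q_v$ of every node and maximizes $(r_v+\lambda)q_v$ for a suitable multiplier $\lambda$.

Is so much precision needed? Without a hierarchy it is not, since one threshold per class is optimal [3]. Thresholds are popular on hierarchies too. The authors of [1] set them aside, seeing no clear way to choose one for each node or to handle graphs other than trees, and compare only against a single global threshold. This leaves a question: *if thresholds are chosen and combined as well as possible, how much information do they lose?*

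Our key observation is that the tests should be ranked by the Lagrangian value they certify, which can differ from the order of specificity. Working with exact posteriors and mixtures of rules, we make the following contributions.

- **All hierarchies.** With $k$ thresholds per node, the worst-case fraction of the optimal gain is exactly $1-1/(4k)$, up to an additive term that vanishes with $\epsilon$ (Theorems 4.2 and 4.4). In particular, one bit per node keeps three quarters. The lower bound uses a large artificial hierarchy and small $\epsilon$, but allows arbitrary thresholds and arbitrary ways of combining them.
- **Each tree.** For thresholds of at least $1/2$ and $\epsilon\to0$, an explicit parameter of the tree gives the worst-case loss within constant factors (Theorems 4.5 and 4.6). One threshold per node loses $\Theta(\sqrt{\log n})$ bits on the complete binary tree.
- **The usual rules.** On complete binary trees, rules that never become less specific as confidence grows can lose about a fifth of the gain, even when they see the posteriors exactly (Theorem 4.7).

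## 2. Related Work

**Classification with reject options.** Thresholding is optimal for plain rejection [3] and for class-selective rejection with a cost linear in the set size [4]. Our lower bounds measure how this fails on hierarchies.

**Thresholds on hierarchies.** Existing rules descend until a test fails [5], take the most specific node that passes [6], or climb from the most likely leaf [7]. The deepest node with posterior above $1/2$ is optimal for the tree distance loss [8]. Plaud *et al.* [9] use per-node thresholds to discard candidates before an exact search, and show experimentally that optimal decoding improves on heuristics. We know of no earlier approximation guarantee or lower bound for the best threshold rule under the objective of [1].

**Choosing a maximum from short messages.** The closest theory is that of auctions with $k$ possible bids [10]. The welfare loss there has order $1/k^2$ for independent values and, as we recall it, order $1/k$ for correlated ones. So the order $1/k$ is to be expected. Our contributions are the exact constant and the dependence on the tree. A further difficulty here is that posteriors are linearly related, so nodes that are never predicted can leak information about those that are.

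**Borrowed tools.** We use Everett's multiplier argument [13], as [1] does. Randomly shifted thresholds are a form of dithering [11]. The density in Theorem 4.7(a) comes from the analysis of first-price auctions [12].

## 3. Problem setup

Let $H$ be a finite rooted directed acyclic graph with $n$ leaves. Let $\pi(v)$ be the set of ancestors of $v$, including $v$. Rewards $r_v$ are zero at the root and nondecreasing along edges, with maximum $r_{\max}$. The information gain is $r_v=\log_2(n/n_v)$, where $n_v$ counts the leaves under $v$.

For a random example $X$ with leaf label $Y$, put $q_v(x)=\Pr(v\in\pi(Y)\mid X=x)$. A classifier $f$ has reward and infallibility
$$R(f)=\mathbb E\,r_{f(X)}q_{f(X)}(X),\qquad \Phi(f)=\mathbb E\,q_{f(X)}(X).$$
A *mixture* draws one of finitely many classifiers, independently of the input. For a family $\mathcal F$ and $0<\epsilon<1$ we consider the following problem.

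**OP1. Nearly infallible classification within $\mathcal F$.**
$$R_{\mathcal F}(\epsilon)=\sup\{R(f): f\text{ is a mixture from }\mathcal F,\ \Phi(f)\ge1-\epsilon\}.$$

We write $R^*(\epsilon)$ when $\mathcal F$ contains all classifiers.

A *$k$-threshold rule* gives each node $v$, leaves included, at most $k$ thresholds $t$. Its output is an arbitrary function of the results of all the tests $q_v(x)\ge t$. This covers any system that bins each posterior into $k+1$ intervals before deciding. The rule is *confident* if all its thresholds are at least $1/2$. We write $R_k$ and $R_k^{\rm conf}$ for the values of OP1. The rules may be tuned to the distribution.

## 4. Theoretical Analysis

### 4.1. From surplus to reward

For $\lambda\ge0$, define the *surplus* of a node as
$$s_v(x)=(r_v+\lambda)q_v(x)-\lambda .$$
Write $S_\lambda(f)=\mathbb E\,s_{f(X)}(X)=R(f)-\lambda(1-\Phi(f))$. The classifier $f_\lambda$ of [1] picks a node of maximum surplus. We use four immediate facts.

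- The root has surplus $0$.
- Every node has $s_v\le r_v$.
- If $z\in\pi(v)$, then $s_z\ge s_v-(r_v-r_z)$.
- If $\lambda\ge r_{\max}$ and $q_v\le1/2$, then $s_v\le0$.

**Lemma 4.1.** *Let $\mathcal F$ contain the classifier that always outputs the root.*

*(a) Let $0\le c\le1$ and $b,\lambda_0\ge0$. Suppose that for each $\lambda\ge\lambda_0$ some random $g\in\mathcal F$ satisfies $\mathbb E_g\,s_{g(x)}(x)\ge s_v(x)-cr_v-b$ for all $x$ and $v$. Then*
$$R_{\mathcal F}(\epsilon)\ge(1-c)R^*(\epsilon)-c\epsilon r_{\max}-b-\lambda_0\epsilon .$$

*(b) If $\Phi(f_\lambda)=1-\epsilon$, then $R^*(\epsilon)=R(f_\lambda)$. If also $S_\lambda(g)\le S_\lambda(f_\lambda)-b$ for every $g\in\mathcal F$, then $R_{\mathcal F}(\epsilon)\le R^*(\epsilon)-b$.*

*Proof.* (a) Because mixtures are allowed, $R_{\mathcal F}$ is concave and nondecreasing on $[0,\infty)$. Let $\mu\ge0$ be a supergradient at $\epsilon$, and put $\lambda=\max(\mu,\lambda_0)$. Every $g\in\mathcal F$ satisfies
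$$S_\lambda(g)\le S_\mu(g)\le R_{\mathcal F}(\epsilon)-\mu\epsilon .$$
Every $f$ with $\Phi(f)\ge1-\epsilon$ satisfies $S_\lambda(f)\ge R(f)-\lambda\epsilon$ and $\mathbb E\,r_{f(X)}\le R(f)+\epsilon r_{\max}$. Averaging the hypothesis with $v=f(X)$ gives
$$R_{\mathcal F}(\epsilon)-\mu\epsilon\ge R(f)-\lambda\epsilon-c\,(R(f)+\epsilon r_{\max})-b .$$
Now use $\lambda-\mu\le\lambda_0$ and take the supremum over $f$.

(b) Every feasible $f$ has $R(f)\le S_\lambda(f)+\lambda\epsilon$, with equality for $f_\lambda$, and $f_\lambda$ maximizes $S_\lambda$. □

In all our lower bounds, $f_\lambda$ meets the constraint with equality. The benchmark is therefore attained by the method of [1] itself.

### 4.2. Thresholds on any hierarchy

To *test $v$ at level $\theta$* is to check whether $s_v\ge\theta$. This is the threshold test $q_v\ge(\lambda+\theta)/(\lambda+r_v)$. The *certificate* of a node is the highest level it passes, if any. The root always has certificate $0$.

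**Algorithm 1.** A random $k$-threshold rule for a given $\lambda$.

1. For each node with $r_v>0$, draw an independent $U_v$ uniformly from $(0,1)$.
2. Test $v$ at the levels $r_v(i-U_v)/k$, for $i=1,\dots,k$.
3. Output a node with the highest certificate.

**Theorem 4.2.** *For every hierarchy, reward, distribution and $\epsilon$,*
$$R_k(\epsilon)\ge\Big(1-\frac1{4k}\Big)R^*(\epsilon)-\frac{\epsilon r_{\max}}{4k}.$$

*Proof.* The surplus of the output is at least every certificate, and so is nonnegative. Fix $x$ and a node $v$ with $s_v>0$. Condition on the levels of all other nodes. Let $M\ge0$ be their highest certificate, and put $t=s_v-M$.

If $t\le0$, the output has surplus at least $s_v$. Otherwise the interval $(M,s_v]\subseteq(0,r_v]$ contains a level of $v$ with probability $\min(1,kt/r_v)$. In that event the output is $v$ itself. In the remaining event its surplus is at least $M$. The expected shortfall from $s_v$ is thus at most
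$$t\,\max(0,1-kt/r_v)\le \frac{r_v}{4k}.$$
Apply Lemma 4.1(a) with $c=1/(4k)$ and $b=\lambda_0=0$. □

### 4.3. The constant is optimal

We hide one good node among many slightly worse ones. The good node's own thresholds reveal it at most half the time. The harder task is to stop the leaves from revealing it, since their posteriors determine all others. We do this by spreading the error probability over more scales than $k$ thresholds can watch.

**Vectors.** Fix $0<\alpha<1/(2k)$ and a positive integer $S$. Choose positive even integers $d_1,\dots,d_S$ with $d_{\ell+1}>3Sd_\ell/\alpha$, and let $D=\sum_\ell d_\ell$. The intervals
$$J_\ell=\Big[\frac{\alpha}{Sd_\ell},\frac3{d_\ell}\Big]$$
are then disjoint. For $j=0,\dots,2k-1$, put
$$a_j=\frac j{2k}+\alpha,\qquad b_j=\frac{j+1}{2k}.$$

A *special vector* for $j$ is obtained by partitioning $D$ coordinates into groups $G_\ell$ of sizes $d_\ell$ and giving each coordinate of $G_\ell$ the value $a_j/(Sd_\ell)$. Its entries sum to $a_j$.

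A *decoy* for $j$ is obtained from a special vector by choosing one group $G_\ell$ and adding $2(b_j-a_j)/d_\ell$ to half of its coordinates. Its entries sum to $b_j$. The old and new values of the changed coordinates both lie in $J_\ell$.

Let $K$ bound the number of decoys for every $j$. It depends only on $k$, $\alpha$ and $S$.

**Hierarchy.** The leaves form $B\ge2$ disjoint blocks. Each block has $C\ge2$ *core* leaves and $N\ge2$ disjoint sets $P_1,\dots,P_N$ of $D$ *private* leaves each. Each block also has middle nodes $v_1,\dots,v_N$, which are children of the root. The children of $v_i$ are all leaves of its block outside $P_i$.

All middle nodes have the same information gain $r\ge\log_2B$. The fraction of leaves that are private is $\gamma=ND/(C+ND)$.

**Hard inputs.** Put $\kappa=r/(r+\lambda)$, and take $\lambda\ge\log_2n$ large enough that $\kappa N\le\gamma$. Draw a block, a value of $j$, and a position $I\in\{1,\dots,N\}$ independently and uniformly. Let $\mathbf w_I$ be a uniformly random special vector for $j$. For $i\ne I$, let the $\mathbf w_i$ be independent uniformly random decoys for $j$.

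The leaves of $P_i$ receive the posteriors $\kappa\mathbf w_i$. The remaining probability is divided equally among the core leaves of the block. Consequently
$$s_{v_I}=r(1-a_j),\qquad s_{v_i}=r(1-b_j)\ge0\quad(i\ne I).\tag{1}$$
Every other non-root node has posterior at most $1/2$, and hence surplus at most $0$.

**Lemma 4.3.** *On a hard input, any $k$-threshold rule outputs $v_I$ with probability at most $\frac12+\frac{2k}S+\frac KN$.*

*Proof.* Fix the block. The *report* of position $i$ is the list of test results at $v_i$ and at the leaves of $P_i$. It depends only on $\mathbf w_i$. All remaining tests depend only on $j$, since the total mass of the private leaves does. Call a report at $i$ *masked* if some decoy for $j$ produces it at $i$.

We first show that the report at $I$ is often masked. Condition on $I=i$. The intervals $[1-\kappa b_j,1-\kappa a_j]$ are disjoint, so at most $k$ of these $2k$ intervals contain a threshold of $v_i$. With probability at least $1/2$ over $j$, the tests at $v_i$ therefore give the same results on special vectors and decoys.

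Call a leaf of $P_i$ *blocked at $\ell$* if it has a threshold in $\kappa J_\ell$. Each leaf is blocked at no more than $k$ values of $\ell$. So for some fixed $\ell$, at most a fraction $k/S$ of the leaves are blocked at $\ell$. The group $G_\ell$ is a uniformly random subset of its size. By Markov's inequality, with probability at least $1-2k/S$, at least half of it is unblocked. Raising an unblocked half gives a decoy with the same results at every leaf of $P_i$. Thus the report at $I$ is unmasked with probability at most $\frac12+\frac{2k}S$.

Next fix $j$, and with it the remaining tests. Let $Q$ be the law of the $N$ reports when *all* positions receive independent uniform decoys. Let $E_i$ be the set of report lists on which the rule outputs $v_i$. A masked report at $i$ has $Q$-probability at least $1/K$. Given $I=i$, the other reports are independent of it and have the same law as under $Q$. Hence
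$$\Pr(E_i\text{ and report }i\text{ is masked}\mid I=i,\ j)\le K\,Q(E_i).$$
The sets $E_i$ are disjoint, so the average of the right side over $i$ is at most $K/N$. Adding the unmasked case proves the lemma. □

**Theorem 4.4.** *For every $k\ge1$ and $\eta>0$ there is a hierarchy of depth two with the following property under the information gain reward. For every sufficiently small $\epsilon$, some distribution with a uniform class prior satisfies*
$$R^*(\epsilon)\ge(1-\eta)\log_2n,\qquad R_k(\epsilon)\le\Big(1-\frac1{4k}+\eta\Big)R^*(\epsilon).$$

*Proof.* We first make the prior uniform. A hard input has a private label with some probability $\beta\le\kappa N\le\gamma$. With probability $\gamma'=(\gamma-\beta)/(1-\beta)\le\gamma$, replace the hard input by an easy one, whose posterior is concentrated on a uniformly random private leaf. The private leaves now have total prior $\gamma$. By symmetry, all leaves are equally likely.

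The classifier $f_\lambda$ outputs $v_I$ on hard inputs and the true leaf on easy ones. Its error is $(1-\gamma')\kappa\,\mathbb E a_j$. This is positive, continuous in $\lambda$, and tends to $0$ as $\lambda\to\infty$. Every sufficiently small $\epsilon$ therefore equals this error for some admissible $\lambda$. By Lemma 4.1(b), $R^*(\epsilon)=R(f_\lambda)\ge(1-\epsilon)r$.

By (1), any output other than $v_I$ loses surplus at least $r(\frac1{2k}-\alpha)$ on a hard input. Lemmas 4.3 and 4.1(b) give
$$R^*(\epsilon)-R_k(\epsilon)\ge(1-\gamma)\,r\Big(\frac1{2k}-\alpha\Big)\Big(\frac12-\frac{2k}S-\frac KN\Big),$$
provided the last factor is positive.

Choose $\alpha$ small and $S$ large, which fixes $D$ and $K$. Then choose $N$ large, then $C$ large so that $\gamma$ is small, and finally $B$ large so that $r/\log_2n$ is close to $1$. The right side comes arbitrarily close to $\frac1{4k}\log_2n$ in ratio. Since $R^*(\epsilon)\le\log_2n$, both claims follow. □

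### 4.4. Confident thresholds on trees

On a tree, a node can borrow the thresholds of ancestors whose rewards are close to its own. We now measure how much this helps. Let $H$ be a tree in which every internal node has at least two children.

A *triple* $(u,v,w)$ consists of a node $v$, a strict ancestor $u$ at distance $d(u,v)$, and a competitor $w$, which is either $u$ or a strict descendant of $v$. Define
$$\Delta_k=\max_{(u,v,w)}\ \min\Big\{r_v-r_u,\ \ |r_w-r_v|,\ \ \frac{\min(r_v,r_w)}{k\,d(u,v)}\Big\}.$$
The last term is the spacing obtained by spreading the $k\,d(u,v)$ thresholds between $u$ and $v$ over the range in which $v$ and $w$ compete.

**Theorem 4.5.** *On every such tree, for every distribution and $\epsilon$,*
$$R_k^{\rm conf}(\epsilon)\ge R^*(\epsilon)-4\Delta_k-\epsilon r_{\max}.$$

*Proof.* Fix $\delta>\Delta_k$ and $\lambda\ge r_{\max}$. We construct a random confident rule whose expected surplus on each input is within $4\delta$ of the maximum. Lemma 4.1(a) with $c=0$ and $\lambda_0=r_{\max}$ then gives the theorem as $\delta\downarrow\Delta_k$.

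*The rule.* Call $z$ *open* if it has a descendant with reward at least $r_z+\delta$. Ancestors of open nodes are open. If the root is not open, then $r_{\max}<\delta$ and it suffices to output the root. So assume that it is open.

Call $t$ *terminal* if it is not open, its parent $p$ is open, and $r_t-r_p\ge\delta$. The triple $(p,t,p)$ then shows that $r_p/k<\delta$.

Test each open node $z$ with $r_z>0$ at $k$ independent uniform levels in $[0,r_z]$. Test each terminal node, with parent $p$, at the levels $ir_p/k$ for $i=1,\dots,k$. If some terminal node passes its top level $r_p$, output such a node. Otherwise output a node with the highest certificate. The levels are nonnegative and $\lambda\ge r_{\max}$, so all thresholds are at least $1/2$. The output always has nonnegative surplus.

*Reduction to open and terminal nodes.* Take a node that is not open, and let $t$ be its highest ancestor that is not open. Their rewards differ by less than $\delta$. Either $t$ is terminal, or its open parent has reward above $r_t-\delta$. So some open or terminal node has surplus within $2\delta$ of the maximum.

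Let $v$ have the largest surplus among open and terminal nodes. It remains to come within $2\delta$ of $s_v$. We may assume $s_v>\delta$, which implies $q_v>1/2$.

*Case 1: a terminal node $t$ is output for passing its top level.* Then $q_t\ge1/2$, so $t$ and $v$ lie on a common path. No strict descendant of $t$ is open or terminal. Hence either $v=t$, or $v$ is a strict ancestor of $t$ and $s_v\le r_v\le r_p\le s_t$. Nothing is lost.

Whether Case 1 occurs does not depend on the random levels. In the other cases, the output has surplus at least the highest certificate.

*Case 2: $v$ is terminal.* It fails its top level, so its certificate or that of the root is within $r_p/k<\delta$ of $s_v$.

*Case 3: $v$ is open.* Let $u$ be its deepest ancestor with $r_u\le r_v-\delta$, which exists because $r_v\ge s_v>\delta$. Let $w$ be a descendant with $r_w\ge r_v+\delta$. Writing $d=d(u,v)$, the triple $(u,v,w)$ gives $r_v/(kd)<\delta$.

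Put $y=s_v-\delta>0$. Each of the $d$ nodes $z$ on the path below $u$ down to $v$ is open and satisfies $y\le s_z\le r_z\le r_v$. It therefore passes all its levels up to $y$. For $0\le\xi\le y$, each of these $kd$ independent levels falls in $(y-\xi,y]$ with probability at least $\xi/r_v$. The expected shortfall of the highest certificate from $y$ is thus at most
$$\int_0^y(1-\xi/r_v)^{kd}\,d\xi\le\frac{r_v}{kd+1}<\delta .$$
So the expected shortfall from $s_v$ is at most $2\delta$. □

**Theorem 4.6.** *On every such tree, for every sufficiently small $\epsilon$, some distribution satisfies*
$$R_k^{\rm conf}(\epsilon)\le R^*(\epsilon)-\Delta_k/24 .$$
*On a complete tree with the information gain reward, its class prior can be taken uniform.*

*Proof.* Assume $\Delta=\Delta_k>0$, and fix a triple attaining it. Put
$$d=d(u,v),\qquad A=\min(r_v,r_w)\ge kd\Delta,\qquad \delta=\Delta/4 .$$
Take $\lambda\ge2r_{\max}$. Let $Q_z(\theta)=(\lambda+\theta)/(\lambda+r_z)$ be the posterior that gives $z$ surplus $\theta$.

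An input consists of a uniform $\tau\in[0,3A/4]$ and an independent uniform sign. The *window* is the set of $d$ nodes on the path below $u$ down to $v$. Every node in the window receives the posterior $q^\pm=Q_v(\tau\pm\delta)$, according to the sign. The rest of the path is filled in as follows.

- If $w=u$, the non-root nodes of $\pi(u)$ receive $Q_u(\tau)$.
- If $w$ is below $v$, the non-root nodes of $\pi(u)$ receive $q^+$, and the nodes below $v$ down to $w$ receive $Q_w(\tau)$.

These numbers lie in $(1/2,1]$, because $\tau+\delta\le A$ and $\lambda\ge2r_{\max}$. They are also nonincreasing down the path. In the first case this follows from
$$(\lambda+r_v)Q_u(\tau)=\lambda+\tau+(r_v-r_u)Q_u(\tau)\ge\lambda+\tau+\delta .$$
In the second it follows from
$$(\lambda+r_w)q^-=\lambda+\tau-\delta+(r_w-r_v)q^-\ge\lambda+\tau .$$

Send the mass dropped at each step to a leaf under a sibling. If the last node of the path is internal, divide its mass equally between leaves under two of its children. Almost surely, every node off the path has posterior below $1/2$. Such a node fails every confident test and has negative surplus.

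By construction, $s_w=\tau$, and the largest surplus in the window is $s_v=\tau\pm\delta$. Every node outside the window has surplus at most $\tau$. This is immediate except for the non-root nodes of $\pi(u)$ in the second case, whose surplus is at most $\tau+\delta-(r_v-r_u)q^+\le\tau$.

Given $\tau$, only tests in the window can depend on the sign. There are at most $kd$ of them, and each does so only for $\tau$ in an interval of length $2\delta$. The probability that any test depends on the sign is therefore at most
$$\frac{2\delta kd}{3A/4}\le\frac23 .$$
For all other $\tau$, the output is the same under both signs. An output in the window loses at least $\delta$ under the minus sign. Any other output loses at least $\delta$ under the plus sign. The expected loss of surplus is at least $\frac13\cdot\frac\delta2=\Delta/24$.

Let $f_\lambda$ output $v$ under the plus sign and $w$ under the minus sign. Its error is positive, continuous in $\lambda$, and tends to $0$. It thus takes every sufficiently small value $\epsilon$, and Lemma 4.1(b) applies.

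On a complete tree, first apply a uniformly random automorphism. This makes the prior uniform and leaves the error of $f_\lambda$ unchanged. The loss bound holds for every rule conditionally on each automorphism, so it survives. □

### 4.5. Monotone rules

The rules above sometimes prefer an ancestor to a descendant that has passed its test. We show that this is necessary.

Consider a deterministic function of the posteriors. Suppose that a leaf $y$ has $q_y(x)>1/2$, that the output on $x$ lies in $\pi(y)$, and that $q_z(x')\ge q_z(x)$ for all $z\in\pi(y)$. Call the rule *monotone* if, whenever this happens, its output on $x'$ has at least the reward of its output on $x$.

On trees, descending, climbing, and taking the most specific passing node [5, 6, 7] are all monotone, with any per-node thresholds. Let $R_{\rm mon}$ be the value of OP1 for monotone rules.

**Theorem 4.7.** *(a) On every hierarchy, $R_{\rm mon}(\epsilon)\ge(1-1/e)R^*(\epsilon)-\epsilon r_{\max}/e$. One threshold per node suffices for this.*

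*(b) On the complete binary tree of depth $h=3m$ with the information gain reward, for every $\epsilon\le1/6$, some distribution with a uniform class prior satisfies*
$$R^*(\epsilon)=\Big(\frac56-\epsilon\Big)h,\qquad R_{\rm mon}(\epsilon)\le\frac23(1-\epsilon)h .$$

*Proof.* (a) Draw $\sigma\in[0,1-1/e]$ with density $1/(1-\sigma)$. Test each $v$ at level $(1-\sigma)r_v$, and output a passing node of highest reward. The root always passes. This rule is monotone, and its output has nonnegative surplus.

Fix $v$ with $s_v>r_v/e$, and put $a=1-s_v/r_v$. When $\sigma\ge a$, the node $v$ passes, so the output has surplus at least $(1-\sigma)r_v$. Its expected surplus is therefore at least $r_v(1-1/e-a)=s_v-r_v/e$. Apply Lemma 4.1(a) with $c=1/e$.

(b) Put $\lambda=m(1/\epsilon-3)\ge h$. Draw a uniform leaf $y$ and, with equal probabilities, one of two inputs.

- On $x$, all non-root nodes of $\pi(y)$ have posterior $1-2\epsilon$.
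- On $x'$, the nodes of $\pi(y)$ have posterior $1$ down to depth $2m$, and $1-2\epsilon$ below.

In each case, spread the remaining mass uniformly under the sibling where the drop occurs. The prior is uniform by symmetry. Nodes outside $\pi(y)$ have surplus at most $0$. A node at depth $j$ with posterior $1-2\epsilon$ has surplus $m-(3m-j)(1-2\epsilon)$.

Thus $f_\lambda$ outputs $y$ on $x$, with surplus $m$. On $x'$ it outputs the ancestor at depth $2m$, with surplus $2m$. Its error is $\epsilon$ and its reward is $(\frac56-\epsilon)h$.

Suppose a monotone rule answers on $x$ with a node of $\pi(y)$ deeper than $2m$. Then its answer on $x'$ is also deeper than $2m$, and it loses at least $m$ there. With any other answer on $x$, its surplus on $x$ is at most $2\epsilon m$, and it loses at least $(1-2\epsilon)m$ there. The average loss is at least $(1-2\epsilon)m/2$. Lemma 4.1(b) completes the proof. □

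## 5. Examples

We evaluate $\Delta_k$ on the complete $b$-ary tree of depth $h$ with the information gain reward. For $h=1$ it is $0$, in agreement with Chow's rule. For $h\ge2$, put $\rho=\min\{\sqrt{h/k},\,h/k\}$. Then
$$\tfrac12\rho\log_2b\ \le\ \Delta_k\ \le\ \rho\log_2b .$$

For the upper bound, a triple with $d(u,v)=d\ge1$ has value at most $\min\{d,h/(kd)\}\log_2b\le\rho\log_2b$.

For the lower bound, take $v$ to be a leaf and $w=u$ at distance $d=\lceil\frac12\sqrt{h/k}\rceil$. Then $d\le h/2$ and $\rho/2\le d\le\max(1,\sqrt{h/k})$. Hence $\min\{d,(h-d)/(kd)\}\ge\rho/2$.

As $\epsilon\to0$, our results give the following worst-case losses.

| Hierarchy | Rules | Loss in bits |
|---|---|---|
| Worst directed acyclic graphs | $k$ arbitrary thresholds | $(\frac1{4k}-o(1))\log_2n$ |
| Complete $\sqrt n$-ary tree of depth two | $k$ confident thresholds | $\Theta(\log n/k)$ |
| Complete binary tree, $k\le\log_2n$ | $k$ confident thresholds | $\Theta(\sqrt{\log n/k})$ |
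| Complete binary tree, depth divisible by three | Monotone, exact posteriors | $\Theta(\log n)$ |

The last two rows show that on deep binary trees, one well-used bit per node loses far less in the worst case than any monotone use of the full posterior.

## 6. Conclusion and Future work

Per-node thresholds can replace the posterior comparison of [1] on any hierarchy. As $\epsilon\to0$, the worst-case price is exactly a fraction $1/(4k)$ of the gain, and on deep binary trees it is much smaller.

We leave three questions open. Theorem 4.6 covers only thresholds of at least $1/2$, and we do not know how much smaller thresholds help on trees. The best fraction for monotone rules lies between $1-1/e$ and $4/5$. We have not determined the optimal dependence of the additive terms on $\epsilon$.
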